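# A WORST-CASE OPTIMAL PRECONDITIONER FOR CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a finite system of convex inequalities in $n$ variables has a bounded feasible region and some linear error bound, as it does under Slater's condition. We show that, after a linear change of variables, the distance to the feasible region is at most $\sqrt n$ times the Euclidean norm of the distances to the individual constraints. The same holds for every consistent linear system, bounded or not. The constant is best possible. For rational linear systems, and for rational convex quadratic systems with a given Slater point and outer radius, the constant $(1+\eta)\sqrt n$ is attained in polynomial time.

For unbounded nonlinear systems no such constant exists, but Slater's condition alone gives the constant $\sqrt{n+1}$ for the chordal relative error. Row scaling and a change of variables bring the Euclidean condition number of any $m$ consistent linear inequalities down to $\sqrt{2m}$, and $\sqrt m$ can be necessary.

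AMS Subject Classifications: 90C25, 65F35, 52A20

Key Words: Convex inequalities, error bound, condition number, preconditioning

## SIGNIFICANCE AND EXPLANATION

A point can nearly satisfy each inequality of a system and still be far from every solution. The factor relating the two quantities can be arbitrarily large, even in two variables. For linear systems, and for convex systems with a bounded solution set and a finite factor, we show that all of it beyond the square root of the number of variables is due to the choice of coordinates.

## 1. Introduction

For a nonsingular system of equations $Ax=b$, the error in an approximate solution is at most $\|A^{-1}\|$ times its residual. The condition number $\|A^{-1}\|\|A\|$ may be large, but a change of variables reduces it to 1. Consider instead the system

$$g_i(x)\le 0,\qquad i=1,\dots,m, \tag{1.1}$$

with each $g_i$ convex on $R^n$. Let $C_i$ be the solution set of the $i$th inequality and let $S=\bigcap_i C_i$. Bounds of the form

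$$\operatorname{dist}(x,S)\le \mu\,\|g(x)_+\| \tag{1.2}$$

were obtained by Hoffman [10] for linear systems, and by Robinson [20] for bounded regions with a Slater point, that is, a point at which all the inequalities are strict. Mangasarian [15] replaced boundedness by an asymptotic constraint qualification for differentiable $g$. He also introduced the condition number $\mu\|\nabla g(0)\|$, which controls the relative error. Our purpose is to determine how much of this ill-conditioning can be removed by preconditioning.

The scale of each $g_i$ must first be fixed. We use the normalized residual $r(x)$, with components $r_i(x)=\operatorname{dist}(x,C_i)$. For linear $g_i$ this is $g_i(x)_+$ divided by the length of the gradient. For differentiable $g_i$ with a Slater point the same is true to first order near the boundary of $C_i$. Our main result is that, in a suitable Euclidean norm,

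$$\operatorname{dist}(x,S)^2\le n\sum_{i=1}^m \operatorname{dist}(x,C_i)^2\qquad\text{for all }x. \tag{1.3}$$

This holds for all consistent linear systems. It also holds whenever $S$ is bounded and (1.3) is true with some finite constant in place of $n$. Thus for bounded $S$ the optimally preconditioned error constant is either infinite or at most $\sqrt n$.

The earlier data-independent estimates known to us combine Robinson's argument with a rounding of $S$. John's ellipsoid [11] gives the constant $n$ where (1.3) has $\sqrt n$. The analytic center gives a constant of order $m$, or of the order of the total barrier parameter. Roundings of this kind underlie the preconditioners of Epelman and Freund [7] and Xiong and Freund [21]. The preconditioners of [5,18] address other condition measures, and the resulting values still depend on the data. We gain the square root by using only that *products* of valid inequalities are nonnegative. The same fact makes the preconditioner computable.

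In Section 2 we prove (1.3), show that it is sharp, and compute the norm by semidefinite programming. We also show that polynomially many membership queries cannot guarantee a constant of smaller order than $n/\log n$. In Section 3 we treat relative errors and condition numbers. In Section 4 we apply the idea to the projection and rescaling method for homogeneous linear inequalities. There we reduce the number of projections per rescaling from the $O(m^{3/2})$ of Peña and Soheili [19] to $O(\sqrt m\log m)$. As in [15], the right-hand side is fixed, and the preconditioner may depend on it. Errors are measured in the new coordinates.

We close this section with our notation. The scalar product is $x\cdot y$, the standard Euclidean norm is $\|\cdot\|_2$, $e$ is a vector of ones, and $e_k$ is a coordinate vector. A *Euclidean norm* is a norm $\|x\|=(x\cdot\Sigma^{-1}x)^{1/2}$ with $\Sigma$ positive definite. Choosing one is equivalent to making a linear change of variables. Its dual is $\|v\|_*=(v\cdot\Sigma v)^{1/2}$. Both $\operatorname{dist}(x,S)$ and $r(x)$ refer to the chosen norm. A vector $v$ is *normal* to a convex set $C$ at $p\in C$ if $v\cdot(y-p)\le0$ for all $y\in C$.

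## 2. An Absolute Error Bound with a Universal Constant

**2.1 Theorem** Let $C_1,\dots,C_m$ be closed convex sets in $R^n$ with nonempty intersection $S$. Assume one of the following.

(a) $S$ is bounded and has an interior point.

(b) $S$ is bounded, and in some norm $\operatorname{dist}(x,S)$ is bounded on $R^n$ by a constant multiple of $\|r(x)\|_2$.

(c) Every $C_i$ is a halfspace.

Then there is a Euclidean norm in which

$$\operatorname{dist}(x,S)\le\mu\,\|r(x)\|_2\qquad\text{for all }x\in R^n \tag{2.1}$$

holds with $\mu=\sqrt n$.

The proof needs four lemmas. The first is the familiar multiplier form of an error bound; compare [2,15].

**2.2 Lemma** In a Euclidean norm, (2.1) holds if and only if every normal $v$ to $S$ at any point $p$ can be written as $v=\sum_i v_i$, with $v_i$ normal to $C_i$ at $p$ and $\sum_i\|v_i\|_*^2\le\mu^2\|v\|_*^2$.

**Proof** We may assume that the norm is standard. Suppose the decompositions exist. Let $p$ be the projection of $x$ on $S$, and decompose $v=x-p$. Then

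$$\|v\|^2=\sum_i v_i\cdot(x-p)\le\sum_i\|v_i\|\,r_i(x)\le\mu\|v\|\,\|r(x)\|_2 .$$

Conversely, (2.1) gives $v\cdot(x-p)\le\mu\|v\|\|r(x)\|_2$ for every normal $v$ at $p$. Hence $v$ is a subgradient of the right side at $p$. Now $\|r(x)\|_2$ is the distance from $(x,\dots,x)$ to $\prod_i C_i$. The subgradients of that distance at $(p,\dots,p)$ are the normals of length at most 1. The chain rule gives the decomposition. □

In the next two lemmas $S$ is compact and convex with nonempty interior. We identify an affine function $h\cdot(1,x)$ with its coefficient vector $h\in R^{n+1}$. Call a positive semidefinite matrix $M$ of order $n+1$ *admissible* if $M_{00}=1$ and

$$h\cdot Mh'\ge0\qquad\text{whenever }h\text{ and }h'\text{ are nonnegative on }S. \tag{2.2}$$

For example, $zz^T$ is admissible when $z=(1,x)$ and $x\in S$. A positive definite admissible matrix can be written as

$$M=\begin{pmatrix}1&c^T\\ c&\Sigma+cc^T\end{pmatrix}.$$

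It determines the norm $\|x\|=(x\cdot\Sigma^{-1}x)^{1/2}$ and the radius $\rho(M)=\max_{x\in S}\|x-c\|$.

**2.3 Lemma** Let $M$ be positive definite and admissible. If $v_1,\dots,v_m$ are normal to $S$ at the same point $p$, then

$$\sum_i\|v_i\|_*^2\le\rho(M)^2\,\Big\|\sum_i v_i\Big\|_*^2. \tag{2.3}$$

**Proof** In the variables $\Sigma^{-1/2}(x-c)$ we have $M=I$, and the norm is standard. Put $\rho=\rho(M)$ and $v=\sum_i v_i$. The affine functions $h_i=(v_i\cdot p,-v_i)$ are nonnegative on $S$, so $h_i\cdot h_j\ge0$. Therefore

$$\sum_i\|h_i\|_2^2\le\Big\|\sum_i h_i\Big\|_2^2=(v\cdot p)^2+\|v\|_2^2\le(1+\rho^2)\|v\|_2^2 .$$

The function $(\rho\|v_i\|_2,\,v_i)$ is also nonnegative on $S$. Pairing it with $h_i$ gives $v_i\cdot p\ge\|v_i\|_2/\rho$. Hence $\|h_i\|_2^2\ge(1+\rho^{-2})\|v_i\|_2^2$, and (2.3) follows. □

The next argument is the classical one for minimal ellipsoids and optimal designs [11,13]. It does not require $M$ to be the moment matrix of a measure.

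**2.4 Lemma** Let $\mathcal M$ be a closed convex set of admissible matrices that contains $zz^T$ for all $z=(1,x)$, $x\in S$. Then the determinant has a positive maximum on $\mathcal M$. If $0<\eta\le1$ and $M\in\mathcal M$ has $\log\det M$ less than $\eta^2/16$ below its maximum, then $\rho(M)\le(1+\eta)\sqrt n$. In particular, $\rho(M)\le\sqrt n$ at a maximizer.

**Proof** If $|x_k|\le R$ on $S$, then (2.2) for the functions $R\pm x_k$ gives $M_{kk}\le R^2$. So $\mathcal M$ is compact. The average of $zz^T$ over $n+1$ affinely independent points of $S$ is positive definite.

Put $N=n+1$. For $x\in S$ let $q=z\cdot M^{-1}z=1+\|x-c\|^2$. Replacing $M$ by $(1-t)M+tzz^T$ changes $\log\det M$ by

$$\varphi(t)=n\log(1-t)+\log(1-t+tq),$$

which increases with $q$. When $q=N(1+\eta)$, we have $\varphi'(0)=N\eta$ and $|\varphi''|\le8N^2$ on $[0,\frac12]$. Thus $\varphi(\eta/(8N))\ge\eta^2/16$. The hypothesis therefore forces $q<N(1+\eta)$, and so

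$$\|x-c\|^2<n+N\eta\le n(1+\eta)^2.\qquad □$$

The last lemma removes both degeneracy and unboundedness from linear systems.

**2.5 Lemma** Let $S=\{x\mid Ax\le b\}$ be nonempty. There are $\varepsilon,R>0$ such that the system defining

$$S_0=\{x\mid Ax\le b+\varepsilon e,\ -Re\le x\le Re\}$$

has a Slater point and the following holds. Let $D$ be positive diagonal, and fix a Euclidean norm. Suppose that

$$\|D^{-1}w\|_2\le\mu\|A^Tw\|_* \tag{2.4}$$

whenever $w\ge0$ and $w\cdot(b+\varepsilon e-Ap)=0$ for some $p\in S_0$. Then $\operatorname{dist}(x,S)\le\mu\|D(Ax-b)_+\|_2$ for all $x$. For rational data, suitable $\varepsilon$ and $R$ can be found in polynomial time.

**Proof** For each index set $I$, consider the $t\ge0$ for which $Ax\le b+te$ has a solution with equality on $I$. These $t$ form a closed interval, possibly empty. Take $\varepsilon$ below all positive endpoints of these intervals. A set $I$ that occurs for some $t\in(0,\varepsilon]$ then occurs for $t=\varepsilon$. Take $R$ so large that the open cube contains a point of $S$, and a solution at $t=\varepsilon$ for each such $I$. For rational data, the usual bounds on basic solutions allow $1/\varepsilon$ and $R$ to be powers of 2 with exponents polynomial in the input size.

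Let $0<t\le\varepsilon$, and let $p$ be the projection of $x$ on $\{y\mid Ay\le b+te\}$. Its multiplier $w\ge0$ satisfies $A^Tw=\Sigma^{-1}(x-p)$. The support of $w$ is active at some point of $S_0$, so (2.4) applies. Hence

$$\|x-p\|^2=w\cdot(Ax-b-te)\le\mu\|x-p\|\,\|D(Ax-b)_+\|_2 .$$

Now let $t\to0$ and take a cluster point of the projections. □

**Proof of Theorem 2.1** (a) Since the sets have a common interior point, each normal to $S$ at $p$ is a sum of normals to the $C_i$ at $p$. The summands are themselves normal to $S$. Apply Lemma 2.4 to the set of all admissible matrices, and then Lemmas 2.3 and 2.2.

(c) Write the system as $Ax\le b$, with rows $A_i$. Take the norm that Lemma 2.4 provides for $S_0$. Inequality (2.3) for $v_i=w_iA_i$ is (2.4) with $D_{ii}=1/\|A_i\|_*$ and $\mu=\sqrt n$. Moreover $D(Ax-b)_+=r(x)$, so Lemma 2.5 applies.

(b) By (a) we may assume that $k=\dim S<n$. Choose coordinates in which $0$ is a relative interior point of $S$ and $S$ spans $R^k\times\{0\}$. Write $v=(v',v'')$ accordingly.

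Let $N_i$ be the normal cone of $C_i$ at $0$. Every $u\in N_i$ has $u'=0$, so it is normal to $C_i$ at every point of $S$. By Lemma 2.2, $\sum_iN_i=\{0\}\times R^{n-k}$. Hence some finite set $F\subset\bigcup_iN_i$ positively spans this subspace. The polytope

$$Q=\{y\in R^{n-k}\mid a''\cdot y\le1\text{ for }a\in F\}$$

is bounded and has interior. Change variables linearly in each factor so that (2.3) holds in the standard norms, with constant $n-k$ for $Q$ and constant $k$ for $S$.

Let $v$ be normal to $S$ at $p$. The vector $v''$ is a nonnegative combination of the $a''$ that are active at a maximizer of $v''\cdot y$ on $Q$. Assign each $a\in F$ to a cone $N_i$ containing it, and group the terms. By (2.3) for $Q$,

$$(0,v'')=\sum_iu_i,\qquad u_i\in N_i,\qquad\sum_i\|u_i\|_2^2\le(n-k)\|v''\|_2^2 .$$

If $k=0$, Lemma 2.2 finishes the proof.

Suppose $k>0$. The vector $(v',0)$ is also normal to $S$ at $p$. By the hypothesis and Lemma 2.2, it equals $\sum_iv_i$ with $v_i$ normal to $C_i$ at $p$ and $\sum_i\|v_i\|_2^2\le\mu_0^2\|v'\|_2^2$, for a fixed $\mu_0$. By (2.3) for $S$, we also have $\sum_i\|v_i'\|_2^2\le k\|v'\|_2^2$.

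Define a dual norm by $\|v\|_*^2=\|v'\|_2^2+\varepsilon^2\|v''\|_2^2$. With $\alpha=\|v'\|_2$ and $\beta=\varepsilon\|v''\|_2$,

$$\sum_i\|v_i+u_i\|_*^2\le k\alpha^2+\big(\varepsilon\mu_0\alpha+\sqrt{n-k}\,\beta\big)^2 .$$

Both $k$ and $n-k$ are less than $n$. So for small $\varepsilon$, independent of $v$ and $p$, the right side is at most $n(\alpha^2+\beta^2)=n\|v\|_*^2$. Lemma 2.2 again applies. □

**2.6 Remark** In cases (a) and (c), Carathéodory's theorem allows all but $n$ multipliers to vanish. Only the $n$ largest components of $r(x)$ are then needed, and the same norm gives

$$\operatorname{dist}(x,S)\le n^{1-1/q}\,\|r(x)\|_q,\qquad2\le q\le\infty . \tag{2.5}$$

The case $q=\infty$ is the estimate obtained from John's theorem.

In case (a) the norm reflects the shape of $S$. Let $\|u\|_*=1$, and let $u\cdot(x-c)$ have range $[-\alpha,\beta]$ on $S$. Then (2.2) gives $\alpha\beta\ge1$. So every width of $S$ lies between $2$ and $2\sqrt n$.

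When $m=2$, projecting $x\in C_1$ on $C_2$ lowers $\operatorname{dist}(x,S)^2$ by at least $r_2(x)^2$. Thus, in the norm of Theorem 2.1, alternating projections contract the squared distance to $S$ by the factor $1-1/n$ at each step.

We turn to computation. Products of constraints are a standard relaxation device. They are used for enclosing ellipsoids in [16], and their Kronecker form appears in [1].

**2.7 Theorem** Let $0<\eta\le1$ be rational. In either case below, a rational matrix $\Sigma$ whose norm gives (2.1) with $\mu=(1+\eta)\sqrt n$ can be computed in time polynomial in the input size and $\log(1/\eta)$.

(i) The $C_i$ are rational halfspaces with nonempty intersection.

(ii) $S=\{x\mid\Lambda(x)\succeq0\}$, where $\Lambda(x)=\Lambda_0+\sum_jx_j\Lambda_j$ has given rational symmetric coefficients. We are also given a rational $x^0$ with $\Lambda(x^0)\succ0$ and a rational bound on $\|x\|_2$ over $S$.

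By Schur complements, (ii) includes rational convex quadratic systems with a given Slater point and outer radius.

**Proof** Consider (ii). Append the constant diagonal block 1 to $\Lambda(x)$, and let

$$\mathcal M=\Big\{M\succeq0\ \Big|\ M_{00}=1,\ \sum_{j,k=0}^nM_{jk}\,\Lambda_j\otimes\Lambda_k\succeq0\Big\}.$$

This set contains $zz^T$ for $x\in S$, because $\Lambda(x)\otimes\Lambda(x)\succeq0$. By semidefinite duality, every affine function that is nonnegative on $S$ equals $\langle W,\Lambda(x)\rangle$ for some $W\succeq0$. Pairing the last constraint with $W\otimes W'$ proves (2.2). Hence Lemma 2.4 applies to $\mathcal M$.

The entries of matrices in $\mathcal M$ are bounded as in that lemma. Put $z^0=(1,x^0)$. For a small $\delta>0$ of polynomial bit size, the matrix $z^0z^{0T}+\delta\operatorname{diag}(0,I)$ satisfies both semidefinite constraints strictly, with a margin of polynomial bit size. Therefore the convex body

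$$\{(M,\tau)\mid M\in\mathcal M,\ 0\le\tau\le(\det M)^{1/(n+1)}\}$$

has known inner and outer balls, and a polynomial-time membership test. Over such a body the ellipsoid method maximizes a linear function to accuracy $\gamma$, in time polynomial in the input size and $\log(1/\gamma)$ [8, Section 4.3]. Maximize $\tau$, and move the output slightly toward the inner center to make it exactly feasible. The optimal $\tau$ has a positive lower bound of polynomial bit size, so the accuracy needed in Lemma 2.4 is reached in polynomial time. Lemmas 2.3 and 2.2 complete this case.

For (i), apply the same computation to $S_0$, with $x^0$ found by linear programming. Then use Lemma 2.5. □

Four examples show the limits of these theorems.

**2.8 Example** (The constant is sharp.) Let $a_0,\dots,a_n$ span $R^n$ and sum to zero. Consider the simplex $a_i\cdot x\le1$, $i=0,\dots,n$. In any norm, choose $j$ with $\|a_j\|_*$ least. Solve $a_i\cdot x=1+\|a_i\|_*$ for $i\ne j$. Then $r_i(x)=1$ for $i\neq j$, and $r_j(x)=0$. Since $a_j\cdot y\ge-n$ on $S$,

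$$\operatorname{dist}(x,S)\ge\sum_{i\ne j}\|a_i\|_*/\|a_j\|_*\ge n .$$

So the constants in Theorem 2.1 and (2.5) cannot be lowered.

The other three examples use one observation. Suppose that $p\in S$ lies on the boundary of exactly two of the sets. Suppose these two are smooth at $p$, with linearly independent outer normals $n_1,n_2$. Then (2.1) requires

$$\mu\ge\frac{\|n_1-n_2\|_*}{\sqrt2\,\|n_1+n_2\|_*}. \tag{2.6}$$

Indeed, choose $h$ with $n_i\cdot h=\|n_i\|_*$ for $i=1,2$. As $t\downarrow0$, we have $\|r(p+th)\|_2=\sqrt2\,t+o(t)$. The normal $n_1+n_2$ shows that $\operatorname{dist}(p+th,S)\ge t(\|n_1\|_*+\|n_2\|_*)/\|n_1+n_2\|_*$, and (2.6) follows.

**2.9 Example** (Two sets already need order $\sqrt n$.) Let $H$ be a Hadamard matrix of order $n/2$, and let $u_1,\dots,u_n$ be the rows of $\begin{pmatrix}0&H\\H&0\end{pmatrix}$. Put

$$C_\pm=\{x\mid |(e_k\pm u_k/2)\cdot x|\le1\text{ for all }k\}.$$

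Their intersection is bounded and has interior. At $e_k$ the two sets are smooth, with normals $e_k\pm u_k/2$. In every Euclidean norm, $\sum_k\|u_k\|_*^2=(n/2)\sum_k\|e_k\|_*^2$. Hence (2.6), for a suitable $k$, gives $\mu\ge\sqrt n/4$.

**2.10 Example** (Boundedness is needed in (a) and (b).) In $R^2$ let $a_1,a_2=e_1\pm\varepsilon e_2$ and $a_3,a_4=e_2\pm\varepsilon e_1$, where $0<\varepsilon<1$. Consider the following system in $(y,t)\in R^6$, which has a Slater point:

$$(a_i\cdot y)^2\le t_i,\qquad i=1,\dots,4.$$

It satisfies (2.1) for some finite $\mu$. To see this, note that a normal to $S$ has the form $(\sum_i\lambda_ia_i,-w)$, with $w\ge0$ and $\lambda_i=2w_i\,a_i\cdot y$. For each of the finitely many sign patterns of $(a_i\cdot y)_i$, fix a vector $\bar y$ with that pattern. Then $\bar y\cdot\sum_i\lambda_ia_i=\sum_i|\lambda_i||a_i\cdot\bar y|$. This bounds $\lambda$ by a multiple of the length of the normal, so Lemma 2.2 applies.

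Now make only the first two constraints active, with $a_1\cdot y=-a_2\cdot y\to\infty$. Their rescaled normals tend to $(a_1,0)$ and $(-a_2,0)$. By (2.6),

$$\mu\ge\frac{\|(e_1,0)\|_*}{\sqrt2\,\varepsilon\,\|(e_2,0)\|_*}.$$

The last two constraints give the same inequality with $e_1$ and $e_2$ exchanged. Hence $\mu\ge1/(\sqrt2\,\varepsilon)$ in every Euclidean norm.

**2.11 Example** (Membership queries are not enough.) We adapt the idea of hiding a long spike on a ball; compare [3]. Consider a possibly randomized algorithm that makes $N\ge1$ membership queries to two sets and outputs a Euclidean norm. Assume that $R^2=n/(18\log(16N))$ is at least 1. Let $B$ be the standard unit ball, let $(u,v)$ be a uniformly random orthonormal pair, and put

$$C_\pm=\operatorname{conv}(B\cup\{3Ru\})\cap\{x\mid (u/R\pm Rv)\cdot x\le2\}.$$

Their intersection contains $B/R$ and lies in $3RB$.

If $|u\cdot x|$ and $|v\cdot x|$ are at most $\|x\|_2/(3R)$, then $x\in C_\pm$ exactly when $x\in B$. For a fixed $x$, this condition fails with probability at most $4\exp(-n/(18R^2))$. So, with probability at least $3/4$, the algorithm behaves as it would on two copies of $B$.

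The output on those copies is independent of $(u,v)$. It therefore satisfies $\|v\|_*\ge\|u\|_*$ with probability at least $1/2$. Applying (2.6) at $p=2Ru$, we find that with probability at least $1/4$ the output has

$$\mu\ge R^2/\sqrt2\ge\frac{n}{26\log(16N)} .$$

## 3. Relative Error Bounds and the Condition Number

Example 2.10 rules out a universal absolute bound for unbounded regions. A relative bound survives, and it needs no asymptotic constraint qualification.

For a nonempty closed convex set $C$, let $\widehat C\subset R^{n+1}$ be the closed cone generated by $C\times\{1\}$. Using the standard norm, define the *chordal distance*

$$\chi(x,C)=\frac{\operatorname{dist}((x,1),\widehat C)}{\|(x,1)\|_2}.$$

This is the sine of the angle, capped at a right angle, between $(x,1)$ and $\widehat C$. It vanishes exactly on $C$, and it is at most $\operatorname{dist}(x,C)/(1+\|x\|_2^2)^{1/2}$.

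**3.1 Theorem** Let the closed convex sets $C_1,\dots,C_m$ in $R^n$ have a common interior point. Then, after an affine change of variables,

$$\chi(x,S)^2\le(n+1)\sum_i\chi(x,C_i)^2\qquad\text{for all }x .$$

**Proof** The cones $\widehat C_i$ have a common interior point. Their intersection is $\widehat S$, since the recession cone of $S$ is the intersection of those of the $C_i$. Apply Theorem 2.1(a) to these cones together with a ball $B$ about the origin. In the resulting norm, every $z\in B$ satisfies

$$\operatorname{dist}(z,\widehat S)^2\le\operatorname{dist}(z,\widehat S\cap B)^2\le(n+1)\sum_i\operatorname{dist}(z,\widehat C_i)^2 .$$

By homogeneity the outer inequality holds for all $z$. Completing the square shows that the squared norm of $(x,t)$ is a positive multiple of $\|T(x-tc)\|_2^2+t^2$, with $T$ nonsingular. The required variables are $T(x-c)$. □

We next keep the original residuals and scale the constraints. It is no harder to allow conic constraints $-g_i(x)\in K_i$. Here each $K_i$ is a closed pointed convex cone with interior, and it has a logarithmically homogeneous self-concordant barrier $F_i$ of parameter $\nu_i$. The system (1.1) is the case $K_i=R_+$, $F_i=-\log$, $\nu_i=1$.

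An interior point $c_i$ of $K_i$ defines the norm $\|z_i\|=(z_i\cdot\nabla^2F_i(c_i)z_i)^{1/2}$. For $K_i=R_+$, this amounts to dividing the $i$th inequality by $c_i$. Put $u_i=-\nabla F_i(c_i)$. We use the following facts from [17, Chapter 2]:

$$u_i\cdot c_i=\nu_i,\qquad\|z_i\|\le u_i\cdot z_i\ \ (z_i\in K_i),\qquad\|w_i\|_*\le w_i\cdot c_i\ \ (w_i\in K_i^*). \tag{3.1}$$

Also, $F_{i*}(u)=\sup_c(-u\cdot c-F_i(c))$ is a barrier for the dual cone $K_i^*$, and $u\mapsto-\nabla F_{i*}(u)$ inverts the map $c_i\mapsto u_i$ between the two interiors. Set

$$K=\prod_iK_i,\qquad\|z\|^2=\sum_i\|z_i\|^2,\qquad\nu=\Big(\sum_i\nu_i^2\Big)^{1/2}.$$

**3.2 Lemma** Let $Z\subset K$ be compact and meet the interior of $K$. The points $c_i$ can be chosen so that

$$\|z\|\le\nu\ \ (z\in Z),\qquad\|w\|_*\le\max_{z\in Z}w\cdot z\ \ (w\in K^*). \tag{3.2}$$

**Proof** Over the interior of $K^*$, minimize the convex function

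$$\sum_i\nu_iF_{i*}(u_i)+\tfrac12\max_{z\in Z}\sum_i(u_i\cdot z_i)^2 .$$

The first term has an affine minorant and tends to infinity at the boundary. The second grows quadratically, because $Z$ meets the interior of $K$. So a minimizer $u$ exists.

Put $c_i=-\nabla F_{i*}(u_i)$ and $t_i=u_i\cdot z_i$. Optimality gives a finitely supported probability measure on the maximizing points $z$ such that $E(t_iz_i)=\nu_ic_i$ for every $i$. Multiplying by $u_i$ gives $Et_i^2=\nu_i^2$. Hence $\max_Z\sum_it_i^2=\nu^2$, and (3.1) gives the first claim.

For $w\in K^*$, (3.1) and the Cauchy-Schwarz inequality give

$$\nu_i\|w_i\|_*\le E(t_i\,w_i\cdot z_i)\le\nu_i\big(E(w_i\cdot z_i)^2\big)^{1/2}.$$

All the numbers $w_i\cdot z_i$ are nonnegative. Therefore

$$\|w\|_*^2\le E\sum_i(w_i\cdot z_i)^2\le E(w\cdot z)^2 .\qquad □$$

For scalar constraints, this lemma is John's theorem for a body that is symmetric in each coordinate. For general cones it replaces the sum $\sum_i\nu_i$, which the analytic center gives, by $\nu$.

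**3.3 Theorem** Let $g$ be continuous on $R^n$ and convex with respect to $K$. Let $S=\{x\mid-g(x)\in K\}$ be bounded, and let $-g(x^0)$ be interior to $K$ for some $x^0$. The points $c_i$ can be chosen so that for each $x$ there is $p\in S$ with

$$\frac{\|x-p\|}{\operatorname{diam}S}\le\nu\,\frac{\operatorname{dist}(-g(x),K)}{\max_{y\in S}\|g(y)\|}. \tag{3.3}$$

The left side may be measured in any norm on $R^n$. For the system (1.1), the factor is $\nu=\sqrt m$ and the residual is $\|Dg(x)_+\|_2$, where $D=\operatorname{diag}(1/c_i)$.

**Proof** Apply Lemma 3.2 to $Z=-g(S)$. By (3.2) and separation, the unit ball lies in $\operatorname{conv}Z-K$.

Let $\theta=\operatorname{dist}(-g(x),K)$, which we may assume positive. Choose a unit vector $d$ with $-g(x)+\theta d\in K$. Since $d\in\operatorname{conv}Z-K$ and $g$ is convex, there is $y\in S$ with $-g(y)-d\in K$. By convexity again, $p=(x+\theta y)/(1+\theta)$ lies in $S$.

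Now $x-p=\theta(p-y)$, so the left side of (3.3) is at most $\theta$. Finally, $\max_S\|g\|\le\nu$ by (3.2). □

For a linear system, let $\kappa(A,b)=\mu\|A\|_2$, where $\mu$ is the least constant in (1.2) for the standard Euclidean norms. This is the condition number of [15], taken with the best $\mu$. When $0\notin S$, it bounds the relative error $\|x-p\|_2/\|p\|_2$ in terms of the relative residual $\|(Ax-b)_+\|_2/\|(-b)_+\|_2$.

**3.4 Theorem** (Preconditioned condition number) For every consistent system $Ax\le b$ of $m$ inequalities with $A\neq0$, there are a positive diagonal $D$ and a nonsingular $T$ such that

$$\kappa(DAT,Db)\le\sqrt{2m}.$$

For the simplex of Example 2.8, every such choice has $\kappa\ge\sqrt m$.

**Proof** Take $S_0$ from Lemma 2.5. Apply Lemma 3.2 to the vectors $z(x)=b+\varepsilon e-Ax$, $x\in S_0$, and put $D=\operatorname{diag}(1/c_i)$. The vectors $Dz(x)$ are nonnegative and have length at most $\sqrt m$. Any two of them are therefore at most $\sqrt{2m}$ apart.

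Choose $T$ so that the nonzero columns of $DAT$ are orthonormal, and put $\|x\|=\|T^{-1}x\|_2$. Then $\|DAT\|_2=1$, and $w\cdot Ah\le\|A^Tw\|_*\|DAh\|_2$ for all $w$ and $h$. If $w\ge0$ and $w\cdot z(p)=0$ with $p\in S_0$, then (3.2) gives

$$\|D^{-1}w\|_2\le\max_{x\in S_0}w\cdot A(p-x)\le\sqrt{2m}\,\|A^Tw\|_* .$$

Lemma 2.5 proves the upper bound.

For the simplex, put $\lambda_i=1/D_{ii}$, and let $\lambda_j$ be the least. Choose $x$ to violate the $i$th scaled inequality by exactly $\lambda_i$, for each $i\ne j$. The $j$th inequality then holds, and the squared residual is $\sigma=\sum_{i\ne j}\lambda_i^2$.

For any feasible $y$, the vector $\Delta=DAT(x-y)$ satisfies $\lambda\cdot\Delta=0$ and $\Delta_i\ge\lambda_i$ for $i\ne j$. Hence

$$\|\Delta\|_2^2\ge\sigma+\sigma^2/\lambda_j^2\ge m\sigma .$$

Since $\|\Delta\|_2\le\|DAT\|_2\|x-y\|_2$, we obtain $\kappa\ge\sqrt m$. □

For quadratic constraints the dimension can be removed from Theorem 2.1. Example 2.9 shows that this is impossible for general convex sets.

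**3.5 Corollary** Let (1.1) consist of $m$ convex quadratic inequalities, with a Slater point and a bounded solution set. Then (2.1) holds in some Euclidean norm with $\mu=4\sqrt m$.

**Proof** Each inequality reads $\|Bx\|_2^2\le\ell(x)$ with $\ell$ affine. This is equivalent to $\|(2Bx,\ell(x)-1)\|_2\le\ell(x)+1$, an affine constraint in a Lorentz cone with $\nu_i=2$. Apply Theorem 3.3 to the resulting affine map $\tilde g$.

Its linear part $G$ is injective because $S$ is bounded. In the norm $\|h\|=\|Gh\|$ we have $\operatorname{diam}S\le2\max_S\|\tilde g\|$, and also $\operatorname{dist}(-\tilde g_i(x),K_i)\le r_i(x)$. So (3.3) gives $\mu=2\nu=4\sqrt m$. □

**3.6 Example** (The order of $\nu$ is sharp.) Let $K$ be the product of $m$ semidefinite cones of order $k$, with the barriers $-\log\det$. Then $\nu=k\sqrt m$, and the norms in Lemma 3.2 are Frobenius norms after blockwise congruence. Let $\mathcal A$ be an affine space that meets the interior of $K$, with $\mathcal A\cap K$ bounded. Theorem 3.3 gives a scaling for which

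$$\operatorname{dist}(X,\mathcal A\cap K)\le\kappa\operatorname{dist}(X,K)\qquad(X\in\mathcal A) \tag{3.4}$$

holds with $\kappa=2k\sqrt m$. For $k\ge2$ a power of 2, we construct spaces for which every scaling has $\kappa\ge(k-1)\sqrt m-o(1)$ as a parameter $\delta$ tends to zero.

Starting from the zero matrix of order 1, repeat the step

$$U\mapsto\begin{pmatrix}U&U+I\\U-I&-U\end{pmatrix}.$$

This yields a skew matrix $U$ of order $k$, with entries $\pm1$ off the diagonal and $U^TU=(k-1)I$. Let $u_l$ be its rows, and put $h_l=u_l+e_l$. Then $\sum_lh_lh_l^T=kI$.

For $\alpha=(j,l)$, define three block matrices:

- $E_\alpha$ is $e_le_l^T$ in block $j$ and zero elsewhere.
- $W_\alpha$ is $u_lu_l^T$ in block $j$ and $h_lh_l^T$ in every other block.
- $X_\alpha=E_\alpha+\delta\Pi_\alpha$, where $\Pi_\alpha$ is the blockwise orthogonal projector onto the kernel of $W_\alpha$.

Let $\mathcal A$ be the affine hull of the $X_\alpha$. The total trace is constant on $\mathcal A$, so $\mathcal A\cap K$ is bounded. The average of the $X_\alpha$ is interior to $K$.

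We have $\langle W_\alpha+E_\alpha,E_\beta\rangle=1$ for all $\alpha,\beta$. So for small $\delta$ there are diagonal block matrices $V_\alpha=E_\alpha+O(\delta)$ with $\langle W_\alpha+V_\alpha,X\rangle=1$ on $\mathcal A$. By (3.4), the function

$$\langle W_\alpha,X\rangle+\kappa\|V_\alpha\|_*\operatorname{dist}(X,K)$$

is nonnegative on $\mathcal A$, and it vanishes at $X_\alpha$. Its optimality condition gives $W\in K$ such that

$$\langle W,X_\alpha\rangle=0,\qquad\|W\|_*\le\kappa\|V_\alpha\|_*,\qquad\langle W-W_\alpha,X\rangle=0\ \text{ on }\mathcal A .$$

The first condition makes each block of $W$ a multiple of the corresponding block of $W_\alpha$. Fix $l'\ne l$, and test the last condition on $X_{(j',l')}$, $j'=1,\dots,m$. This is a linear system for the $m$ multiples, and its matrix tends to the identity. Hence $W=W_\alpha$ for small $\delta$.

Under the scaling $(c_1,\dots,c_m)$, the dual norm of $uu^T$ in block $j$ is $u\cdot c_ju$. Put $\tau^2=\sum_j(\operatorname{tr}c_j)^2$, and take $j$ with least trace. Summing $\|W_{(j,l)}\|_*\le\kappa\|V_{(j,l)}\|_*$ over $l$ and using the triangle inequality gives

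$$(k-1)\tau\le\kappa\big(m^{-1/2}+O(\delta)\big)\tau .$$

The error term is uniform in the scaling, which proves the claim.

## 4. A Rescaling Algorithm

The inequality $\sum_iw_i^2z_i^2\le(w\cdot z)^2$ for $w,z\ge0$, used in Lemma 3.2, also allows a scaling to be improved while a problem is being solved. Let $L$ be a subspace of $R^m$, $m\ge2$, that contains a positive vector. Peña and Soheili [19] use the condition measure

$$\delta(L)=\max\Big\{\prod_iz_i\ \Big|\ z\in L,\ z\ge0,\ \|z\|_2^2=m\Big\}\le1 .$$

They find a positive vector of $L$ with at most $\log_{3/2}(1/\delta(L))$ rescalings and $O(m^{3/2})$ projections per rescaling.

The framework goes back to Chubanov [4]. Rescaling in several directions at once is used in [6,9], and the delayed updating below follows Karmarkar [12]. We need one result of Kim and Fessler [14]. Let $f$ be convex with a 1-Lipschitz gradient and with minimum value 0. Then $N$ steps of their gradient method, started at $s$, produce $s'$ with

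$$\|\nabla f(s')\|_2^2\le4f(s)/N^2. \tag{4.1}$$

**4.1 Theorem** Given a basis of $L$, a positive vector of $L$ can be found with at most $\log_{3/2}(1/\delta(L))$ rescalings. The method uses $O(\sqrt m\log m)$ projections before each rescaling and after the last. In exact real arithmetic with square roots, the total work is

$$O\big(m^3+m^{5/2}\log m\,\log(1/\delta(L))\big).$$

**Proof** Maintain a diagonal matrix $D$, initially $I$. Let $\widetilde D$ be $D$ with each diagonal entry rounded down to a power of 2, and let $P$ be the orthogonal projector onto $\widetilde DL$. On this subspace put

$$f(s)=\tfrac12\|(e-s)_+\|_2^2 .$$

Its gradient $-P(e-s)_+$ is 1-Lipschitz, and its minimum is 0.

Start each round at $s=0$, and take $N=\lceil10\sqrt m\,\rceil$ steps to obtain $s'$. If $s'>0$, return $\widetilde D^{-1}s'$. Otherwise, if $f(s')\le f(s)/2$, replace $s$ by $s'$ and repeat. Since $f(0)=m/2$, and $f(s)<1/2$ implies $s>0$, there are $O(\log m)$ repetitions in a round.

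In the remaining case, let $w$ be $(e-s')_+$ normalized to unit length. By (4.1), $\|Pw\|_2\le1/(5\sqrt m)$. End the round by multiplying each $D_{ii}$ by $(1+3w_i^2)^{1/2}$, and call the result $D'$.

For $z\in L$ with $z\ge0$,

$$w\cdot Dz\le2\,w\cdot\widetilde Dz=2\,Pw\cdot\widetilde Dz\le\frac{2\|Dz\|_2}{5\sqrt m}.$$

Consequently

$$\|D'z\|_2^2\le\|Dz\|_2^2+3(w\cdot Dz)^2\le\Big(1+\frac{12}{25m}\Big)\|Dz\|_2^2 .$$

On the other hand, $4\le\prod_i(1+3w_i^2)\le\exp(3)$. Hence

$$\delta(D'L)^2\ge4\exp(-12/25)\,\delta(DL)^2\ge\tfrac94\,\delta(DL)^2 .$$

Since $\delta\le1$, this bounds the number of rescalings.

Each rescaling raises $\sum_i\log_2D_{ii}$ by less than 3. So the entries of $\widetilde D$ are doubled fewer than three times per rescaling on average. Let $B$ be the basis matrix. The inverse of $B^T\widetilde D^2B$ costs $O(m^3)$ operations initially, and each doubling requires a rank-one update costing $O(m^2)$. Each projection then costs $O(m^2)$. □

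This improves the bound of [19] per rescaling by a factor of order $m/\log m$. It does not improve on the best bounds for interior point methods.
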